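\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\rej}{\operatorname{rej}}
\newcommand{\supp}{\operatorname{supp}}

\title{Tight bounds for nonlinear, data-dependent feature sketching:\\
total matrices of margin $\gamma$ and sign-rank $\Theta(\gamma^{-2}\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
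\maketitle

\begin{abstract}
A Gaussian sketch with $O(\gamma^{-2}\log n)$ features keeps $n$ points linearly separable when their labels have margin $\gamma$. We prove a matching lower bound for feature maps that may be nonlinear, may be computed from the data set, and may destroy the margin. In particular, the largest sign-rank of a total $n\times n$ sign matrix of margin $\gamma$ is $\Theta(\gamma^{-2}\log n)$ for $n^{-c}\le\gamma\le\gamma_0$, where $c,\gamma_0>0$ are absolute constants. The proof has two parts. We construct total functions on $b$-bit inputs that have constant randomized communication cost and whose monochromatic rectangles all have density $2^{-\Omega(b)}$, which is optimal up to the constant in the exponent. We then prove a direct sum theorem for the rectangle lower bound on sign-rank.
\end{abstract}

\section{Introduction}

Logistic regression is often fitted on a compressed version of its features. The compression may be a random projection, a set of principal components, or a nonlinear embedding learned from unlabeled data. It is typically computed once and reused for many prediction tasks.

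Formally, let $\Xb\in\R^{n\times d}$ have rows $\xb_i^T$ with $\|\xb_i\|_2\le1$, let $\yb\in\{-1,1\}^n$, and consider the loss
\begin{equation}\label{eqn:loss}
\mathcal L(\beta;\Xb,\yb)=\sum_{i=1}^n\log\bigl(1+e^{-\yb_i\xb_i^T\beta}\bigr)+\frac\lambda2\|\beta\|_2^2 .
\end{equation}
The labeling $\yb$ has \emph{margin} $\gamma$ if some $\beta$ with $\|\beta\|_2\le 1$ satisfies $\yb_i\xb_i^T\beta\ge\gamma$ for every $i$. A \emph{sketch with $k$ features} is an arbitrary matrix $\Zb\in\R^{n\times k}$, with rows $\zb_i^T$, that is chosen with full knowledge of $\Xb$ and replaces it in eqn.~(\ref{eqn:loss}). The sketch \emph{separates} $\yb$ if some $w\in\R^k$ satisfies $\yb_i\zb_i^Tw>0$ for every $i$. If it does not, then every linear classifier on the sketched features makes a mistake.

Sketching the rows of a logistic regression problem has been studied in depth~\cite{MSSW,MO,DDK}. For the features, Dexter, Khanna, Raheel, and Drineas~\cite{DKRD} bounded the forward error of linear sketches. They left two questions open: what sketching does to classification accuracy, and what can be proved about nonlinear dimensionality reduction. We study the two together. How many features are needed to retain the accuracy of every large-margin classifier on a given data set?

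Random projection shows that $O(\gamma^{-2}\log n)$ features suffice for each labeling, and an orthonormal set shows that $\Omega(\gamma^{-2})$ are needed. The gap has a well-known matrix formulation. A sign matrix has \emph{margin} $\gamma$ if its columns are labelings of margin $\gamma$ of one data set. Its \emph{sign-rank} is the least $k$ for which one sketch separates all its columns. Whether the factor $\log n$ is needed is a question that goes back to Linial, Mendelson, Schechtman, and Shraibman~\cite{LMSS}. We show that all of it is needed, and that it multiplies $\gamma^{-2}$.

\subsection{Our contributions}

\noindent\textbf{The optimal number of features.}
Let $n^{-c}\le\gamma\le\gamma_0$. Theorem~\ref{thm:main} gives one data set of $n$ points, and a distribution on its labelings of margin $\gamma$, such that every sketch with at most $c\gamma^{-2}\log n$ features satisfies
\[
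\PP_{\yb}(\Zb\text{ separates }\yb)\le n^{-c/\gamma^2}.
\]
Every one of these labelings has margin $\gamma$ on \emph{every} point. The resulting sign matrices are therefore \emph{total}, that is, they have no undefined entries, and we obtain
\[
\max\bigl\{\text{sign-rank}(\Mb):\ \Mb\in\{-1,1\}^{n\times n}\text{ has margin }\gamma\bigr\}=\Theta(\gamma^{-2}\log n).
\]
The constants $c$ and $\gamma_0$ are very small, and we do not settle the range $\gamma<n^{-c}$.

\noindent\textbf{Constant margin with polynomially small rectangles.}
A \emph{monochromatic rectangle} is a submatrix whose entries are all equal. Theorem~\ref{thm:base} gives $N\times N$ total sign matrices of constant margin and constant randomized communication cost in which every monochromatic rectangle has density $N^{-\Omega(1)}$. A single entry has density $N^{-2}$, so the exponent is optimal up to a constant. It was conjectured that constant cost forces a rectangle of constant density~\cite{HHH}. For our application it is essential to contradict this at the optimal rate.

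\noindent\textbf{A direct sum theorem.}
Rectangles of density $N^{-\Omega(1)}$ imply sign-rank $\Omega(\log N)$~\cite{APPRS}. Theorem~\ref{thm:sum} shows that $m$ independently labeled copies of any such matrix need $\Omega(m\log N)$ features, for $m$ up to a small power of $N$. Taking $m$ copies divides the margin only by $\sqrt m$, which gives the exact dependence on $\gamma$.

\noindent\textbf{Extensions.}
Appendix~\ref{app:ext} shows that $\Theta(\gamma^{-2}\log(1/\epsilon))$ features are necessary and sufficient for out-of-sample error $\epsilon$, in the corresponding range of $\gamma$. It also treats the value of the logistic loss and sketches that depend on the labels.

\subsection{Related Work}

The upper bound is due to Arriaga and Vempala~\cite{AV} and Ben-David, Eiron, and Simon~\cite{BES}. Larsen and Nelson~\cite{LN} proved that random projection is optimal for preserving distances. Bangachev et al.~\cite{BBKP} proved that it is optimal for preserving the margin up to a constant factor. We ask the sketch to preserve only signs.

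Sign-rank lower bounds at constant margin are known for \emph{partial} matrices, in which each classifier ignores the points near its boundary~\cite{HHM,CMW,FHV}. There each classifier comes with its own data set, so the bounds apply to feature maps that are fixed before the data set is seen. For total matrices, G\"o\"os et al.~\cite{GHIS} showed that the standard candidates have constant sign-rank; see~\cite{HH} for a survey. The closest work to Theorem~\ref{thm:base} is by Wang and Wu~\cite{WW}, who found total functions that have efficient randomized protocols and no large monochromatic rectangles. Efficiency there permits a cost that grows with the input length. We need the cost to be constant and the rectangle exponent to be linear.

We use several known ideas. Making a problem total by attaching a proof of its promise is the idea behind cheat sheets~\cite{ABK}, and our proof is checked by linear queries as in~\cite{BBCGI}. Algebraic-geometry codes with automorphisms were used for short proofs in~\cite{BKKMS}. Our masks are a variant of expander codes~\cite{SS}, and our extrapolation step resembles arguments in~\cite{BEK}. The direct sum proof uses Forster's normalization~\cite{Forster}, followed by a passage to a subspace in the spirit of~\cite{HKLM}.

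\section{Constructing the base matrix}\label{sxn:base}

\begin{theorem}\label{thm:base}
There are constants $a,\gamma_1>0$ and sizes $N_1<N_2<\cdots$ with $\log N_{i+1}=O(\log N_i)$ such that the following holds. For each $N=N_i$ there is a matrix $\Mb\in\{-1,1\}^{N\times N}$ with margin $\gamma_1$ and public-coin randomized communication cost $O(1)$, in which every monochromatic rectangle has fewer than $N^{2-2a}$ entries.
\end{theorem}

The rows and columns are indexed by a vector space of \emph{words}, and an entry depends on the difference of its two indices. A word is meant to hold a noisy copy of a secret key, together with a proof that the noise is sparse. The proof is masked by the key itself. A verifier unmasks it at a random position with the noisy copy, and so errs only near the noise. The proof limits the noise, so a word that fails few checks in fact fails very few. This gap gives the margin. On the other hand, the proof can be read only through the noise, and this rules out large rectangles. Every part of a word has length linear in the genus of an algebraic curve, which gives the optimal exponent.

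\subsection{Curves and expanders}

Curves are smooth, projective, and geometrically irreducible. We use two published results.

\begin{fact}[Ihara~\cite{Ihara}; see also Morita~\cite{Morita}]\label{fact:ihara}
For every sufficiently large prime $p$ there are a curve $\mathcal C_0$ over $\F_{p^2}$ of genus $h_0+1\ge2$ and a set of $(p-1)h_0$ rational points on it with the following property. For every sufficiently large prime $\ell$ there is an unramified Galois cover $\mathcal C\to\mathcal C_0$ over $\F_{p^2}$, with group $G=\mathrm{PSL}_2(\F_\ell)$, in which these points split completely.
\end{fact}

Ihara attaches such a curve and point set to a torsion-free cocompact lattice in $\mathrm{PSL}_2(\R)\times\mathrm{PSL}_2(\mathbb Q_p)$ with dense projections. Subgroups of finite index correspond to unramified covers in which the points split completely. For Fact~\ref{fact:ihara}, take a torsion-free congruence subgroup of the norm-one units of a maximal $\mathbb Z[1/p]$-order in the rational quaternion algebra of discriminant $6$. By strong approximation it maps onto $\mathrm{PSL}_2(\F_\ell)$ for all large $\ell$.

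\begin{fact}[Selberg; see~\cite{Lubotzky}]\label{fact:exp}
There is a constant $\Delta$ such that each $G=\mathrm{PSL}_2(\F_\ell)$ has a symmetric list of elements $g_1,\dots,g_\Delta$ whose averaging operator has norm at most $1/100$ on the mean-zero functions in $\ell_2(G)$.
\end{fact}

By repeating the list, assume that $\Delta=160J$ for an integer $J$. Put $r=\Delta^6$, fix a prime $p>4r+1$ as in Fact~\ref{fact:ihara}, and let $\F$ be the field with $q=p^2$ elements. These quantities and $h_0$ are absolute constants, while $\ell\to\infty$.

By the Riemann--Hurwitz formula, $\mathcal C$ has genus $h+1$, where $h=h_0|G|$. The group $G$ acts freely on $\mathcal C(\overline\F)$. The fibers over any $h_0$ split points form a $G$-invariant set of $h$ rational points. We can therefore choose disjoint $G$-invariant sets of rational points
\[
D,\ \Omega_1,\dots,\Omega_4\qquad\text{with}\qquad |D|=h,\quad|\Omega_\alpha|=rh .
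\]
Let $\Omega=\Omega_1\cup\dots\cup\Omega_4$ and $H=\Delta^3h$. We identify a set of points with the divisor that is their sum.

For a divisor $A$, let $L(A)$ be the space of functions $f$ with $\operatorname{div}f+A\ge0$, together with $0$. By the Riemann--Roch theorem, $\dim L(A)\ge\deg A-h$, with equality if $\deg A>2h$ or if $\dim L(A)>h+1$. We refer to the following consequence as \emph{interpolation}. If $E\ge0$ and $\deg(A-E)>2h$, then $L(A)/L(A-E)$ is the direct sum, over the points of $E$, of the spaces of \emph{jets} (local sections of $A$ modulo those of $A-E$). A linear form on $L(A)$ is \emph{supported on} $E$ if it vanishes on $L(A-E)$. When interpolation applies, such a form is a sum of \emph{local components}, one for each point of $E$.

\subsection{Words and checks}

There are $B=4(J+1)+32J\le\Delta/4$ \emph{tables}, numbered $s=1,\dots,B$, of two kinds.
\begin{itemize}
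\item For each $1\le\alpha\le4$ and $0\le i\le J$ there is a \emph{noise table}, also written $s=(\alpha,i)$. Its divisor is $D_s=(r+10)D-\Omega_\alpha$.
\item There are $32J$ \emph{degree tables}. Each has divisor $D_s=(r+4)D$ and multipliers $\phi_{s,0},\dots,\phi_{s,J}\in L(rD)$, which are chosen in Lemma~\ref{lem:gap}.
\end{itemize}
For each table fix $f_s,f_s'\in L(D_s-4D)$ that have no common zero as sections of $D_s-4D$. To find them, take $f_s=1$ for a degree table, and any nonzero $f_s\in L((r+2)D-\Omega_\alpha)$ for a noise table. The distinct zeros of this section have total degree at most $3h$. Since $\deg(D_s-4D)\ge6h$, interpolation gives $f_s'$.

A \emph{word} $\pi$ consists of a function $v_s\in L((r+4)D)$ for each noise table, and of
\[
a_s\in L(3D),\qquad b_s\in L(D_s-3D),\qquad c_s\in L(D_s)
\]
for each table. The words form a vector space $\mathcal V$ whose dimension is a constant multiple of $h$.

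Fix distinct nonzero $\theta_1,\dots,\theta_\Delta\in\F$. For a tuple $\kappa=(\kappa_0,\dots,\kappa_J)$, called a \emph{key}, define
\begin{align*}
A_s(\kappa)&=\sum_{l=1}^\Delta\bigl(\theta_l^{2s-2}f_s+\theta_l^{2s-1}f_s'\bigr)\sum_{i=1}^J\theta_l^{i-1}\,(\kappa_i\circ g_l),\\
\Psi_s(\kappa)&=A_s(\kappa)+\begin{cases}\kappa_0\,(v_s-\kappa_i)&\text{for a noise table }s=(\alpha,i),\\ \sum_{i=0}^J\phi_{s,i}\kappa_i&\text{for a degree table.}\end{cases}
\end{align*}
Here $A_s$ is the mask, and $\kappa_0$ serves as an error locator. The formulas make sense both for rational functions $\kappa_i$ and for functions $\kappa_i:\Omega\to\F$.

The \emph{noisy key} of a word is given by $\tilde\kappa_i(\omega)=v_{(\alpha,i)}(\omega)$ for $\omega\in\Omega_\alpha$. A point $\omega\in\Omega$ \emph{accepts} the word if
\begin{equation}\label{eqn:check}
\tilde\kappa_0(\omega)\ne0\qquad\text{and}\qquad c_s(\omega)=a_s(\omega)b_s(\omega)+\Psi_s(\tilde\kappa)(\omega)\quad\text{for all }s .
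\end{equation}
This check reads a constant number of linear forms in $\pi$. Let $\rej(\pi)$ be the number of points that do not accept. Put $S=\{\pi:\rej(\pi)\le H\}$, and define
\[
\Mb(\pi,\pi')=1\ \text{ if }\pi'-\pi\in S,\qquad \Mb(\pi,\pi')=-1\ \text{ otherwise.}
\]

\subsection{Margin and rectangles}

The proof of Theorem~\ref{thm:base} rests on two lemmas, which are proved in Appendix~\ref{app:proofs}.

\begin{lemma}[Gap]\label{lem:gap}
The multipliers can be chosen so that no word has $H<\rej(\pi)\le2H$.
\end{lemma}

Fix such multipliers. For $t$ in the interval $\mathcal I=[1-\frac1{8r},1-\frac1{16r}]$, define a distribution $\nu_t$ on words. First put each point of $\Omega$ in a set $T$ independently with probability $1-t$. Then draw, uniformly and independently,
\[
\kappa_0\in L(4D-T),\qquad \kappa_1,\dots,\kappa_J\in L(4D),\qquad u_{(\alpha,i)}\in L\bigl((r+4)D-(\Omega_\alpha\setminus T)\bigr),
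\]
and all the $a_s$ and $b_s$. Set $v_{(\alpha,i)}=\kappa_i+u_{(\alpha,i)}$ and $c_s=a_sb_s+\Psi_s(\kappa)$. The product $\kappa_0u_{(\alpha,i)}$ vanishes on $\Omega_\alpha$, so $c_s\in L(D_s)$ as required.

We have $\tilde\kappa=\kappa$ outside $T$. If $\kappa_0\ne0$, then it has at most $4h$ zeros and they include $T$, so $\rej(\pi)\le4(\Delta+1)h\le H$. A Chernoff bound gives $\PP(|T|>h)\le e^{-h/6}$, and $\dim L(4D-T)\ge2h$ when $|T|\le h$. Hence
\begin{equation}\label{eqn:honest}
\nu_t(\mathcal V\setminus S)\le e^{-h/6}+q^{-2h}.
\end{equation}
Fix a nontrivial additive character $\chi$ of $\F$.

\begin{lemma}[Fourier coefficients]\label{lem:fourier}
There is a constant $\delta>0$ such that the following holds for large $h$. For every nonzero linear form $\Lambda$ on $\mathcal V$ there is a polynomial $F_\Lambda$ with $F_\Lambda(0)=0$, with $|F_\Lambda|\le1$ on the complex unit disk, and with
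\[
\bigl|\EE_{\pi\sim\nu_t}\chi(\Lambda(\pi))-F_\Lambda(t)\bigr|\le e^{-\delta h}\qquad\text{for all }t\in\mathcal I .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
Let $N=|\mathcal V|$. Then $\log N$ is proportional to $h$, and so to $\ell(\ell^2-1)$. Bertrand's postulate gives the spacing of the sizes.

\emph{Cost and margin.} The check at $\omega$ reads $R_\omega\pi$, where $R_\omega:\mathcal V\to\F^b$ is linear and $b$ is a constant. By Lemma~\ref{lem:gap}, the fraction of points that reject $\pi'-\pi$ is at most $\rho=\Delta^3/(4r)$ or more than $2\rho$. Two players holding $\pi$ and $\pi'$ can tell which by exchanging $R_\omega\pi$ and $R_\omega\pi'$ for $O(1)$ random points $\omega$.

For the margin, index coordinates by pairs $(\omega,z)\in\Omega\times\F^b$. Let $\xb_\pi$ have entries $|\Omega|^{-1/2}\,\mathbf 1[z=R_\omega\pi]$, and let $\beta_{\pi'}$ have entries
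\[
|\Omega|^{-1/2}\Bigl(\tfrac32\rho-\mathbf 1[\text{the check at $\omega$ fails on }R_\omega\pi'-z]\Bigr).
\]
Then $\|\xb_\pi\|_2=1$, $\|\beta_{\pi'}\|_2\le q^{b/2}$, and $\xb_\pi^T\beta_{\pi'}=\frac32\rho-\rej(\pi'-\pi)/|\Omega|$. So $\Mb$ has margin $\gamma_1=\rho q^{-b/2}/2$.

\emph{Rectangles of $1$'s.} Suppose that two words of $S$ agree in every component except possibly $c_1$. By eqn.~(\ref{eqn:check}), their functions $c_1$ agree at $4rh-2H>(r+10)h$ points or more, and so are equal. Thus $|S|\le q^{-h}N$. Each row of $\Mb$ has $|S|$ ones, so these rectangles have density at most $q^{-h}$.

\emph{Rectangles of $-1$'s.} Let $\mathcal A\times\mathcal B$ be such a rectangle. For uniform $\pi_0\in\mathcal V$ and independent $\pi\sim\nu_t$,
\[
\nu_t(\mathcal V\setminus S)\ \ge\ \PP(\pi_0\in\mathcal A,\ \pi_0+\pi\in\mathcal B)=\sum_\Lambda\overline{\widehat{\mathbf 1}_{\mathcal A}(\Lambda)}\,\widehat{\mathbf 1}_{\mathcal B}(\Lambda)\,\EE\chi(\Lambda(\pi)).
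\]
Replace each expectation with $\Lambda\ne0$ by $F_\Lambda(t)$, and call the resulting polynomial $F$. By Cauchy--Schwarz and Parseval, $\sum_\Lambda|\widehat{\mathbf 1}_{\mathcal A}(\Lambda)\widehat{\mathbf 1}_{\mathcal B}(\Lambda)|\le1$. Hence $|F|\le1$ on the unit disk, and $F(0)=|\mathcal A||\mathcal B|/N^2$. By eqn.~(\ref{eqn:honest}) and Lemma~\ref{lem:fourier}, $|F|\le e^{-\delta'h}$ on $\mathcal I$ for a constant $\delta'>0$.

The two-constants theorem~\cite{Ransford} now gives $|F(0)|\le e^{-\vartheta\delta'h}$. Here $\vartheta>0$ is the harmonic measure of $\mathcal I$, seen from $0$, in the unit disk slit along $\mathcal I$. The interval is fixed, so $\vartheta$ is a constant. Both kinds of rectangle thus have density less than $N^{-2a}$ for a constant $a>0$.
\end{proof}

\section{Bounding the number of features}

\subsection{Upper bound}

We recall the known upper bound for comparison.

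\begin{theorem}[\cite{AV,BES}]\label{thm:upper}
Let $\Pb\in\R^{d\times k}$ have independent $\mathcal N(0,1/k)$ entries. If $\|\xb\|_2,\|\beta\|_2\le1$, $y\in\{-1,1\}$, and $y\,\xb^T\beta\ge\gamma$, then $y\,(\Pb^T\xb)^T(\Pb^T\beta)\ge\gamma/2$ with probability at least $1-4e^{-k\gamma^2/32}$.
\end{theorem}
\begin{proof}
By the chi-square tail bound, each of $\|\xb\pm\beta\|_2^2$ is preserved within a factor $1\pm\gamma/2$, except with probability $2e^{-k\gamma^2/32}$. By polarization, the inner product then changes by at most $\gamma/2$.
\end{proof}

By a union bound, the sketch $\Zb=\Xb\Pb$ with $k=O(\gamma^{-2}\log n)$ separates any $n$ given labelings of margin $\gamma$ with high probability.

\subsection{A matching lower bound}

For an $N\times N$ sign matrix $\Mb$, let $\Mb^{\oplus m}$ have rows $(j,x)\in[m]\times[N]$, columns $(y_1,\dots,y_m)\in[N]^m$, and entries $\Mb(x,y_j)$. The rows with first index $j$ form \emph{block} $j$.

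\begin{theorem}[Direct sum]\label{thm:sum}
For each $a\in(0,1)$ there is $c_a>0$ such that the following holds for all large $N$. Suppose that $\Mb\in\{-1,1\}^{N\times N}$ has no monochromatic rectangle with at least $N^{1-a}$ rows and at least $N^{1-a}$ columns. If $m\le N^{c_a}$ and $k\le c_am\log N$, then every $\Zb\in\R^{mN\times k}$ separates at most an $N^{-am/4}$ fraction of the columns of $\Mb^{\oplus m}$.
\end{theorem}

\begin{proof}
Put $\epsilon=N^{-a}$. Implicit constants may depend on $a$. By adding features we may assume that $k\ge\max(m,2)$, and for small $c_a$ we have $k\le N^{a/4}$. Choose one separating vector for each separated labeling, and let $\mathcal W$ be the resulting finite set. Perturb the rows $\zb_{j,x}$ so that any $k$ of them are linearly independent, without changing any sign on $\mathcal W$.

Say that a subset of $\mathcal W$ \emph{fixes} block $j$ if there are at least $\epsilon N$ rows in that block on which all its members have one common sign. By hypothesis, $y_j$ then takes fewer than $\epsilon N$ values among the columns that the subset separates.

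\textbf{Claim.} \emph{Given any $m'\in[m/2,m]$ of the blocks, every subset of $\mathcal W$ can be partitioned into classes as follows. Each class is assigned a nonempty set of the given blocks, all of which it fixes. For each $t$, at most $\exp(O(t(k/m+\log k)))$ classes are assigned $t$ blocks.}

The claim implies the theorem. Apply it to $\mathcal W$, then to each class with the blocks not yet assigned to it, and so on, until each class fixes at least $m/2$ blocks. The successive values of $t$ sum to at most $m$, and there are at most $2^m$ such sequences. So the final partition has $\exp(O(k+m\log k))$ classes. Each class separates at most an $\epsilon^{m/2}$ fraction of the columns. For small $c_a$, the product of these two numbers is at most $N^{-am/4}$.

To prove the claim we write a record for each $w$. A class consists of the vectors with the same record.

\emph{Step 1: normalization.} Let $Q_j(w)=\frac1N\sum_x(\zb_{j,x}^Tw)^2$, and write $Q_j$ also for the matrix of this form. By Forster's theorem~\cite{Forster}, an invertible linear map and positive rescalings turn vectors in general position in $\R^k$ into unit vectors with second moment matrix $I/k$. We can therefore rescale the rows of each block so that
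\[
(\zb_{j,x}^Tw)^2\le k\,Q_j(w)\qquad\text{for all }j,x,w .
\]
Each $Q_j$ is positive definite, so $\log\det\sum_je^{t_j}Q_j$ attains a minimum on $\{\sum_jt_j=0\}$, where the sums run over the given blocks. Rescale the blocks accordingly and change basis. The optimality conditions give
\[
\sum_jQ_j=I,\qquad\operatorname{tr}Q_j=k/m'\le2k/m .
\]
None of these operations changes a sign.

\emph{Step 2: a subspace for the largest blocks.} Sort the numbers $Q_j(w)$ as $Q_{(1)}\ge Q_{(2)}\ge\cdots$, and put $Q_{(i)}=0$ for $i>m'$. Scale $w$ so that $Q_{(1)}=1$. Let $s\le m'$ be the least power of two with $Q_{(2s)}\le Q_{(s)}/(100k)^2$. Record $s$, the set $I_1$ of the $s$ largest blocks, and the set $I_2$ of the $\min(2s-1,m')$ largest blocks. For each $j\in I_1$, also record the power of two $\sigma_j$ with $\sigma_j\le Q_j(w)^{1/2}<2\sigma_j$. By minimality, $Q_{(s)}\ge(100k)^{-2\log_2s}$, so each $\sigma_j$ has $O(\log^2k)$ possible values. For a given $s$ there are $k^{O(s)}$ records so far.

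Let $\mathcal F$ be spanned by the eigenvectors of $\sum_{j\in I_2}Q_j$ with eigenvalue at least $1/2$. Taking traces gives $\dim\mathcal F\le8sk/m$. Let $v$ be the orthogonal projection of $w$ onto $\mathcal F$. The matrix $\sum_{j\notin I_2}Q_j$ preserves $\mathcal F$ and is at least $1/2$ on $\mathcal F^\perp$. Hence
\[
\|w-v\|_2^2\le2\sum_{j\notin I_2}Q_j(w)\le2kQ_{(2s)},\qquad
|\zb_{j,x}^T(w-v)|\le\sqrt k\,\|w-v\|_2\le Q_{(s)}^{1/2}/70 .
\]
For $j\in I_1$ put $u_{j,x}(v)=\zb_{j,x}^Tv/\sigma_j$. Then
\begin{equation}\label{eqn:range}
|u_{j,x}(v)-u_{j,x}(w)|\le\tfrac1{35},\qquad|u_{j,x}(v)|\le3\sqrt k,\qquad\frac1N\sum_xu_{j,x}(v)^2\ge0.9 .
\end{equation}
In particular, each block in $I_1$ has at least $N/(14k)$ rows with $|u_{j,x}(v)|>1/2$.

\emph{Step 3: lowering the levels.} We proceed in rounds. For each $j\in I_1$ we maintain a set of rows $X_j\subseteq[N]$ and a level $L_j\ge1/2$, both determined by the record. Let $\mathcal B\subseteq\mathcal F$ be the set of projections $v$ that have the current record. The invariant is that, for each $v\in\mathcal B$ and $j\in I_1$, at most $2\epsilon N$ rows $x\in X_j$ have $|u_{j,x}(v)|>L_j$. Initially $X_j=[N]$ and $L_j=3\sqrt k$.

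Let $\mathcal K$ be the convex hull of $\pm\mathcal B$. By the invariant, eqn.~(\ref{eqn:range}), and convexity, every $v\in\mathcal K$ satisfies
\[
\sum_{x\in X_j}\bigl(|u_{j,x}(v)|-L_j\bigr)_+\le6\epsilon\sqrt k\,N .
\]
So at most $12\epsilon\sqrt k\,N$ rows of $X_j$ have $|u_{j,x}(v)|>2L_j$. Let $\mathbf v$ be uniform on $\mathcal K$, with volume taken in its linear span. Delete from $X_j$ every row with $\PP(|u_{j,x}(\mathbf v)|>2L_j)>\sqrt\epsilon$. By Markov's inequality, at most $12\sqrt{\epsilon k}\,N$ rows are deleted.

By the Brunn--Minkowski inequality and symmetry, $z\mapsto\PP(|u_{j,x}(\mathbf v)|>z)$ is log-concave for $z\ge0$. It equals $1$ at $z=0$ unless it is identically zero. With $b=6/a$, every remaining row therefore has $\PP(|u_{j,x}(\mathbf v)|>2bL_j)\le\epsilon^{b/2}=N^{-3}$. By a union bound, the symmetric convex set
\[
\mathcal K'=\{v\in\mathcal K:\ |u_{j,x}(v)|\le2bL_j\text{ for all }j\in I_1,\ x\in X_j\}
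\]
has at least half the volume of $\mathcal K$. Take a maximal family of disjoint translates of $\mathcal K'/(32b)$ with centers in $\mathcal K$. They lie in $2\mathcal K$, so there are at most $2(64b)^{\dim\mathcal F}=e^{O(sk/m)}$ of them. The translates of $\mathcal K'/(16b)$ with the same centers cover $\mathcal K$. We call these \emph{cells}. On a cell, each $u_{j,x}$ with $x\in X_j$ varies by at most $L_j/4$.

Call $j\in I_1$ \emph{rich} for $v$ if more than $2\epsilon N$ rows $x\in X_j$ have $|u_{j,x}(v)|>L_j/2$. Record the set of rich blocks. If it has at least $s/2$ elements, also record a cell containing $v$, and stop. Otherwise halve $L_j$ for every block that is not rich, which preserves the invariant, and start a new round.

During the first $O(\log k)$ rounds, each block loses $O(\sqrt{\epsilon k}\log k)N=o(N/k)$ rows, because $k\le\epsilon^{-1/4}$. By the remark after eqn.~(\ref{eqn:range}), a block with $L_j\le1$ is then rich. So the levels stay at least $1/2$, and each is halved at most $\log_2(6\sqrt k)$ times. Every round except the last halves more than $s/2$ levels. Hence the process stops within $2\log_2(6\sqrt k)+1$ rounds. A cell is recorded only in the last round, so for a given $s$ there are $k^{O(s)}e^{O(sk/m)}$ records.

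Finally, take a class and the projection $v_0$ of one of its members. Each rich block has at least $\epsilon N$ rows in $X_j$ on which $u_{j,x}(v_0)$ has a common sign and absolute value more than $L_j/2$. On these rows, every $v$ in the cell has the same sign and absolute value more than $L_j/4\ge1/8$. By eqn.~(\ref{eqn:range}), every $w$ in the class has that sign too. We assign to the class its $t$ rich blocks. Since $s/2\le t\le s$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $c,\gamma_0\in(0,1/2)$ such that the following holds whenever $n^{-c}\le\gamma\le\gamma_0$.
\begin{enumerate}
\item There are a data matrix $\Xb$ with $n$ rows of norm at most one, and a distribution on its labelings of margin $\gamma$, such that every $\Zb\in\R^{n\times k}$ with $k\le c\gamma^{-2}\log n$ separates a random labeling with probability at most $n^{-c/\gamma^2}$.
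\item The largest sign-rank of a matrix in $\{-1,1\}^{n\times n}$ with margin $\gamma$ is $\Theta(\gamma^{-2}\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For small $\gamma_0$ the hypothesis forces $n$ to be large. Let $\Mb$ be the largest matrix from Theorem~\ref{thm:base} with $N\le n^{1/8}$, so that $\log N=\Theta(\log n)$. Let $\xb_x$ and $\beta_y$ be vectors of norm at most one that witness its margin $\gamma_1$. Put $m=\lfloor(\gamma_1/\gamma)^2\rfloor$. For small $c$ and $\gamma_0$ we have $m=\Theta(\gamma^{-2})$ and $m\le\min(N^{c_a},N)$.

Take the $n_0=mN\le n^{1/4}$ data points $e_j\otimes\xb_x$. The vector $m^{-1/2}\sum_je_j\otimes\beta_{y_j}$ shows that column $(y_1,\dots,y_m)$ of $\Mb^{\oplus m}$ has margin $\gamma_1/\sqrt m\ge\gamma$. Repeat points until there are $n$, and use a uniformly random column as the labeling. Theorem~\ref{thm:sum}, applied to the original $n_0$ rows, gives part~1.

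The upper bound in part~2 follows from Theorem~\ref{thm:upper}. For the lower bound, draw $n$ independent labelings. Any $\Zb\in\R^{n_0\times k}$, with $k<n_0$ as in part~1, can be perturbed so that all its $k\times k$ minors are nonzero, without losing a separated labeling. The signs of these minors then determine which labelings it separates. Indeed, by the theorems of Gordan and Carath\'eodory, separation fails exactly when some $k+1$ of the vectors $\yb_i\zb_i$ have a positive linear dependence, and Cramer's rule gives the signs of each dependence.

The minors are at most $n_0^k$ polynomials of degree $k$ in $n_0k$ variables. By Warren's theorem~\cite{Warren}, they have at most $(4ekn_0^k)^{n_0k}=2^{o(n)}$ sign patterns. A given pattern separates all $n$ draws with probability at most $2^{-n}$. So for some draw no $\Zb$ separates all of them, and these labelings are the columns of the required matrix.
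\end{proof}

\section{Future work}

The main remaining question is the range $n^{-1/2}\le\gamma<n^{-c}$. Extending Theorem~\ref{thm:sum} to all $m$ would give the lower bound $\Omega(\gamma^{-2}\log(2+\gamma^2n))$ there. It would also be useful to have an explicit and more elementary base matrix with reasonable constants, and to identify conditions on a data set under which nonlinear sketches do save features.

\begin{small}
\begin{thebibliography}{99}
\bibitem{ABK} S.~Aaronson, S.~Ben-David, and R.~Kothari. Separations in query complexity using cheat sheets. In \emph{STOC}, 2016.
\bibitem{APPRS} N.~Alon, J.~Pach, R.~Pinchasi, R.~Radoi\v{c}i\'c, and M.~Sharir. Crossing patterns of semi-algebraic sets. \emph{J. Combin. Theory Ser. A}, 111, 2005.
\bibitem{AV} R.~Arriaga and S.~Vempala. An algorithmic theory of learning: Robust concepts and random projection. \emph{Machine Learning}, 63, 2006.
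\bibitem{BBKP} K.~Bangachev, G.~Bresler, J.~Kogan, and Y.~Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
\bibitem{BES} S.~Ben-David, N.~Eiron, and H.~U. Simon. Limitations of learning via embeddings in Euclidean half spaces. \emph{JMLR}, 3, 2002.
\bibitem{BKKMS} E.~Ben-Sasson, Y.~Kaplan, S.~Kopparty, O.~Meir, and H.~Stichtenoth. Constant rate PCPs for Circuit-SAT with sublinear query complexity. \emph{J. ACM}, 63, 2016.
\bibitem{BBCGI} D.~Boneh, E.~Boyle, H.~Corrigan-Gibbs, N.~Gilboa, and Y.~Ishai. Zero-knowledge proofs on secret-shared data via fully linear PCPs. In \emph{CRYPTO}, 2019.
\bibitem{BEK} P.~Borwein, T.~Erd\'elyi, and G.~K\'os. Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.}, 79, 1999.
\bibitem{CMW} B.~Chornomaz, S.~Moran, and T.~Waknine. On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784, 2024.
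\bibitem{DDK} G.~Dexter, P.~Drineas, and R.~Khanna. The space complexity of approximating logistic loss. arXiv:2412.02639, 2024.
\bibitem{DKRD} G.~Dexter, R.~Khanna, J.~Raheel, and P.~Drineas. Feature space sketching for logistic regression. arXiv:2303.14284, 2023.
\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65, 2002.
\bibitem{FHV} F.~Frick, K.~Hosseini, and A.~Vasileuski. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.
\bibitem{GHIS} M.~G\"o\"os, N.~Harms, V.~Imbach, and D.~Sokolov. Sign-rank of $k$-Hamming distance is constant. arXiv:2506.12022, 2025.
\bibitem{HHH} L.~Hambardzumyan, H.~Hatami, and P.~Hatami. Dimension-free bounds and structural results in communication complexity. \emph{Israel J. Math.}, 253, 2023.
\bibitem{HH} H.~Hatami and P.~Hatami. Structure in communication complexity and constant-cost complexity classes. arXiv:2401.14623, 2024.
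\bibitem{HHM} H.~Hatami, K.~Hosseini, and X.~Meng. A Borsuk--Ulam lower bound for sign-rank and its applications. In \emph{STOC}, 2023.
\bibitem{HKLM} M.~Hopkins, D.~Kane, S.~Lovett, and G.~Mahajan. Point location and active learning: Learning halfspaces almost optimally. In \emph{FOCS}, 2020.
\bibitem{Ihara} Y.~Ihara. Shimura curves over finite fields and their rational points. In \emph{Applications of Curves over Finite Fields}, Contemp. Math. 245, 1999.
\bibitem{KMS} P.~Kamath, O.~Montasser, and N.~Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020.
\bibitem{LN} K.~G. Larsen and J.~Nelson. Optimality of the Johnson--Lindenstrauss lemma. In \emph{FOCS}, 2017.
\bibitem{LMSS} N.~Linial, S.~Mendelson, G.~Schechtman, and A.~Shraibman. Complexity measures of sign matrices. \emph{Combinatorica}, 27, 2007.
\bibitem{Lubotzky} A.~Lubotzky. \emph{Discrete Groups, Expanding Graphs and Invariant Measures}. Birkh\"auser, 1994.
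\bibitem{Morita} Y.~Morita. Reduction modulo $\mathfrak P$ of Shimura curves. \emph{Hokkaido Math. J.}, 10:209--238, 1981.
\bibitem{MO} A.~Munteanu and S.~Omlor. Optimal bounds for $\ell_p$ sensitivity sampling via $\ell_2$ augmentation. In \emph{ICML}, 2024.
\bibitem{MSSW} A.~Munteanu, C.~Schwiegelshohn, C.~Sohler, and D.~Woodruff. On coresets for logistic regression. In \emph{NeurIPS}, 2018.
\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{SS} M.~Sipser and D.~Spielman. Expander codes. \emph{IEEE Trans. Inform. Theory}, 42, 1996.
\bibitem{WW} H.~Wang and P.~Wu. Efficient randomized communication without large monochromatic rectangles. arXiv:2609.20763, 2026.
\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 1968.
\end{thebibliography}
\end{small}

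\appendix

\section{Out-of-sample error, logistic loss, and supervised sketches}\label{app:ext}

Let $k(\gamma,\epsilon)$ be the least $k$ with the following property. For every distribution $\mathcal D$ on a Euclidean unit ball there is a random map $\varphi$ into $\R^k$, which may depend on $\mathcal D$, such that every labeling $y(\cdot)$ of margin $\gamma$ on the support of $\mathcal D$ satisfies
\[
\EE_\varphi\inf_w\PP_{\xb\sim\mathcal D}\bigl(y(\xb)\,w^T\varphi(\xb)\le0\bigr)\le\epsilon .
\]
This is a worst-case form of the probabilistic dimension complexity of~\cite{KMS}.

\begin{corollary}
If $(4\epsilon)^c\le\gamma\le\gamma_0$, then $k(\gamma,\epsilon)=\Theta(\gamma^{-2}\log(1/\epsilon))$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, let $\mathcal D$ be uniform on the $n=\lfloor1/(2\epsilon)\rfloor$ rows from Theorem~\ref{thm:main}, and let $k\le c\gamma^{-2}\log n$. By averaging, some labeling is separated by $\varphi$ with probability less than $1/2$. When it is not separated, every $w$ has error at least $1/n\ge2\epsilon$. So the expected error exceeds $\epsilon$.
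\end{proof}

\begin{corollary}
In Theorem~\ref{thm:main}(1), let $0\le\lambda\le\gamma^2/(2n\log^2n)$. With probability at least $1-n^{-c/\gamma^2}$,
\[
\inf_\beta\mathcal L(\beta;\Xb,\yb)\le2/n\qquad\text{while}\qquad\inf_w\mathcal L(w;\Zb,\yb)\ge\log2 .
\]
\end{corollary}
\begin{proof}
For the first bound, multiply a classifier of margin $\gamma$ by $2\gamma^{-1}\log n$. For the second, a point with $\yb_i\zb_i^Tw\le0$ contributes at least $\log2$.
\end{proof}

\begin{corollary}
In Theorem~\ref{thm:main}(1), suppose that $\Zb$ may be selected, after seeing $\yb$, from a list of $2^b$ sketches with at most $c\gamma^{-2}\log n$ features each. Separating $\yb$ with probability $1/2$ requires $b=\Omega(\gamma^{-2}\log n)$. Conversely, $b=O(\gamma^{-2}\log n)$ suffices with a single feature.
\end{corollary}
\begin{proof}
The success probability is at most $2^bn^{-c/\gamma^2}$. For the converse, the perceptron algorithm returns a separator $\beta$ that is a signed sum of at most $\gamma^{-2}$ rows. There are at most $(2n+1)^{1/\gamma^2}$ such features $\Xb\beta$.
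\end{proof}

\section{Proofs for Section~\ref{sxn:base}}\label{app:proofs}

\subsection{The gap}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We first count divisors. For $e\ge4h$ there are at most $q^{3e}$ effective divisors of degree at most $e$. Indeed, choose an integer $j$ with $e+h<jh\le e+2h$. By Riemann--Roch, each such divisor lies below $\operatorname{div}f+jD$ for some nonzero $f\in L(jD)$. There are at most $q^{jh}$ choices of $f$, and at most $2^{jh}$ effective divisors below each.

Say that a key of rational functions has \emph{excess} $\max_i\deg E_i$, where $E_i$ is the least effective divisor with $\kappa_i\in L(4D+E_i)$. Choose all multipliers independently and uniformly from $L(rD)$. We show that, with positive probability, both of the following hold.
\begin{itemize}
\item[(a)] Let $\tilde\kappa$ be a key of functions on $\Omega$, and let $U\subseteq\Omega$ have $|U|\le2H$. Suppose that, for every degree table, $\Psi_s(\tilde\kappa)$ agrees outside $U$ with an element of $L((r+4)D)$. Then for each $i$ there are $E_i\ge0$ of degree at most $3H$ and $\kappa_i\in L(4D+E_i)$ such that $\tilde\kappa_i=\kappa_i$ outside $U\cup\supp E_i$.
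\item[(b)] No key $\kappa$ with excess in $[4h,3H]$ has $\Psi_s(\kappa)\in L((r+4)D)$ for every degree table.
\end{itemize}
The conditions on $\Psi_s$ are unchanged when an element of $L(4D)^{J+1}$ is added to the key. We may therefore count keys modulo this space.

\emph{Property (a).} Fix $(\tilde\kappa,U)$. Let $\mathcal N_i$ be the space of $\phi\in L(rD)$ for which $\phi\tilde\kappa_i$ agrees outside $U$ with some $F_\phi\in L((r+4)D)$. Let $\rho$ be the largest codimension of an $\mathcal N_i$. Given the other multipliers, the values of $\phi_{s,i}$ that satisfy the hypothesis for table $s$ lie in one coset of $\mathcal N_i$. So the hypothesis holds with probability at most $q^{-32J\rho}$.

Suppose that $\mathcal N_i\ne0$. For $\phi,\phi'\in\mathcal N_i$, the function $\phi F_{\phi'}-\phi'F_\phi$ lies in $L((2r+4)D)$ and has at least $3rh$ zeros, so it is zero. Hence $\kappa_i=F_\phi/\phi$ does not depend on the choice of $\phi\ne0$. Let $E_i$ be the largest effective divisor with $\mathcal N_i\subseteq L(rD-E_i)$. Choosing $\phi$ of least order at each point shows that $\kappa_i\in L(4D+E_i)$ and that $\tilde\kappa_i=\kappa_i$ outside $U\cup\supp E_i$. Also,
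\[
(r-1)h-\rho\le\dim\mathcal N_i\le rh-\deg E_i+1,\qquad\text{so}\qquad\deg E_i\le\rho+h+1 .
\]
Now count the pairs $(\tilde\kappa,U)$ with a given $\rho\ge2H$. There are at most $q^{3\rho}$ sets $U$. If $\mathcal N_i\ne0$, then $\deg E_i\le2\rho$. In that case there are at most $q^{6\rho}$ choices of $E_i$, at most $q^{2\rho}$ choices of $\kappa_i$ modulo $L(4D)$, and at most $q^{3\rho}$ choices of the values on $U\cup\supp E_i$. If $\mathcal N_i=0$, then $\rho=(r-1)h$, and there are only $q^{4rh}\le q^{11\rho}$ functions on $\Omega$ altogether. So there are at most $q^{(11(J+1)+3)\rho}\le q^{25J\rho}$ pairs.

Except with probability $\sum_{\rho\ge2H}q^{-7J\rho}<1/2$, every pair that satisfies the hypothesis therefore has $\rho<2H$. For such a pair every $\mathcal N_i$ is nonzero and $\deg E_i\le3H$. This gives (a).

\emph{Property (b).} Modulo $L(4D)^{J+1}$ there are at most $q^{4e(J+1)}\le q^{8Je}$ keys of excess $e\in[4h,3H]$. Fix one, and let $i$ attain its excess. If $\phi\in L(rD)$ and $\phi\kappa_i\in L((r+4)D)$, then $\phi\in L(rD-E_i)$, and this subspace has codimension $e$. So the key violates (b) with probability at most $q^{-32Je}$. The sum over all keys and all $e$ is less than $1/2$.

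\emph{Conclusion.} Fix multipliers that satisfy (a) and (b). Let $\pi$ be a word whose set $U$ of rejecting points has size at most $2H$. For a degree table we have $c_s-a_sb_s\in L((r+4)D)$, so (a) applies to the noisy key. It gives a key $\kappa$ of excess at most $3H$ that is regular and equal to $\tilde\kappa$ on $\Omega$ outside a set $U'\supseteq U$ with $|U'|\le8JH$.

For each table consider the rational function $c_s-a_sb_s-\Psi_s(\kappa)$. Its poles have total degree at most
\[
(r+10)h+3(\Delta+2)(J+1)H\le(r+10+\Delta^5)h .
\]
It vanishes at every $\omega\in\Omega$ such that none of $\omega,g_1\omega,\dots,g_\Delta\omega$ lies in $U'$. There are at least $(4r-\Delta^5)h$ such points. Since $r=\Delta^6$, we obtain the identities
\begin{equation}\label{eqn:identity}
c_s=a_sb_s+\Psi_s(\kappa)\qquad\text{for all }s .
\end{equation}
By (b), the excess of $\kappa$ is in fact less than $4h$. Moreover $\kappa_0\ne0$, because $\tilde\kappa_0$ is nonzero outside $U$.

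Let $V$ be the set of $\omega\in\Omega$ such that $\kappa_0(\omega)=0$ or some $\kappa_i$ has a pole at one of $\omega,g_1\omega,\dots,g_\Delta\omega$. Then $|V|\le8h+4(\Delta+1)(J+1)h$. Evaluate eqn.~(\ref{eqn:identity}) for $s=(\alpha,i)$ at a point $\omega\in\Omega_\alpha\setminus V$. The functions $c_s,b_s,f_s,f_s'$ all vanish on $\Omega_\alpha$, so we get
\[
\kappa_0(\omega)\bigl(\tilde\kappa_i(\omega)-\kappa_i(\omega)\bigr)=0 .
\]
Thus $\tilde\kappa=\kappa$ outside $V$. By eqn.~(\ref{eqn:identity}), a point $\omega$ accepts whenever none of $\omega,g_1\omega,\dots,g_\Delta\omega$ lies in $V$. Hence $\rej(\pi)\le(\Delta+1)|V|\le\Delta^3h=H$.
\end{proof}

\subsection{The Fourier coefficients}

Put $\tau=|G|/(10^4\Delta)$. This is a constant multiple of $h$, and $(\Delta+2)\tau<h$. We need two auxiliary lemmas. The first is an application of the classical base-point-free pencil trick.

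\begin{lemma}\label{lem:rank}
Let $\eta$ be a linear form on $L(D_s)$. If the bilinear form $(a,b)\mapsto\eta(ab)$ on $L(3D)\times L(D_s-3D)$ has rank $\rho\le\tau$, then $\eta$ is supported on an effective divisor of degree at most $\rho$.
\end{lemma}
\begin{proof}
Let $\mathcal N\subseteq L(3D)$ be the left kernel, and let $E$ be the largest effective divisor with $\mathcal N\subseteq L(3D-E)$. We have $\dim L(3D-E)\ge2h-\rho>h+1$. So this dimension equals $2h-\deg E$, and $\deg E\le\rho$.

Extend scalars to $\overline\F$, and choose $e_1,e_2\in\mathcal N$ that have no common zero as sections of $3D-E$. Consider the map
\[
L(D_s-3D)^2\to L(D_s-E),\qquad(b_1,b_2)\mapsto e_1b_1+e_2b_2 .
\]
Its kernel consists of the pairs $(e_2f,-e_1f)$ with $f\in L(D_s-6D+E)$. Since $\deg D_s\ge10h$, Riemann--Roch shows that its image has dimension
\[
2(\deg D_s-4h)-(\deg D_s-7h+\deg E)=\dim L(D_s-E).
\]
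So the map is onto, and $\eta$ vanishes on its image.
\end{proof}

The second lemma says that the masks near a small divisor cannot be computed from the key near that divisor. It is where we use that $G$ acts freely.

\begin{lemma}\label{lem:mask}
Let $E$ be an effective divisor with $0<\deg E\le\tau$. For each table, let $\eta_s$ be a form on $L(D_s)$ that is supported on $E$. Suppose that at every point of $E$ some $\eta_s$ has a nonzero local component. Then $\sum_s\eta_s(A_s(\kappa))\ne0$ for some $\kappa_1,\dots,\kappa_J\in L(4D-2E)$.
\end{lemma}
\begin{proof}
The assertion is that a linear form is nonzero, so we may extend scalars to $\overline\F$. By Galois conjugation, the hypothesis holds at every geometric point $Q$ of $E$. Let $\eta_{s,Q}$ be the local components. On jets at $Q$ of sections of $4D$, define
\[
\psi_{Q,l}(f)=\sum_s\eta_{s,Q}\bigl((\theta_l^{2s-2}f_s+\theta_l^{2s-1}f_s')f\bigr).
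\]
For each $s$, one of the sections $f_s,f_s'$ is nonzero at $Q$. So $\psi_{Q,l}$ is the value at $\theta_l$ of a nonzero polynomial of degree less than $2B\le\Delta/2$, whose coefficients are linear forms. Call the pair $(Q,l)$ \emph{live} if $\psi_{Q,l}\ne0$. Each $Q$ belongs to at least $\Delta/2$ live pairs. We have
\begin{equation}\label{eqn:mask}
\sum_s\eta_s(A_s(\kappa))=\sum_{i=1}^J\sum_{Q,l}\theta_l^{i-1}\,\psi_{Q,l}(\kappa_i\circ g_l),
\end{equation}
and the term for $(Q,l)$ depends only on a jet of $\kappa_i$ at $g_lQ$.

Take a $G$-orbit that meets $\supp E$, and let $Y$ be the intersection. The orbit is a copy of $G$, and $|Y|\le10^{-4}|G|$. Let $d(Q')$ count the pairs $(Q,l)\in Y\times[\Delta]$ that land on $Q'$, meaning that $g_lQ=Q'$. By Fact~\ref{fact:exp},
\[
\sum_{Q'}d(Q')^2\le\Delta^2\bigl(|Y|^2/|G|+10^{-4}|Y|\bigr)\le2\cdot10^{-4}\Delta^2|Y| .
\]
Hence at most $0.032\Delta|Y|$ pairs land on points with $d(Q')>J$. By Cauchy--Schwarz, at most $0.015\Delta|Y|$ pairs land in $Y$. So some live pair lands on a point $Q'\notin\supp E$ with $d(Q')\le J$.

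The pairs that land on $Q'$ have distinct indices $l$, so their vectors $(\theta_l^{i-1})_{i=1}^J$ are linearly independent. For some $i$, the form in eqn.~(\ref{eqn:mask}) therefore has a nonzero local component at $Q'$ in the variable $\kappa_i$. The divisor $2E+\sum_lg_lE$ has degree less than $h$. By interpolation along it, we can give $\kappa_i\in L(4D)$ any jet at $Q'$ and zero jets at all its other points. Take the other functions in the key to be zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Write
\[
\Lambda(\pi)=\sum_{s\text{ noise}}\xi_s(v_s)+\sum_s\bigl(\zeta_s(a_s)+\zeta_s'(b_s)+\eta_s(c_s)\bigr).
\]
The $a_s$ and $b_s$ are independent of everything else. Hence $\EE[\chi(\Lambda)\mid T]=\sigma\,\EE[\chi(\Lambda')\mid T]$, where
\begin{align*}
\sigma&=\prod_s\EE\,\chi\bigl(\eta_s(a_sb_s)+\zeta_s(a_s)+\zeta_s'(b_s)\bigr),\\
\Lambda'&=\sum_{s=(\alpha,i)}\bigl(\xi_s(\kappa_i+u_s)+\eta_s(\kappa_0u_s)\bigr)+\sum_{s\text{ degree}}\sum_i\eta_s(\phi_{s,i}\kappa_i)+\sum_s\eta_s(A_s(\kappa)).
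\end{align*}
In every case below where $\EE\chi(\Lambda)$ is zero or exponentially small in $h$, we take $F_\Lambda=0$.

\emph{The forms $\eta_s$.} Let $\rho_s$ be the rank of $(a,b)\mapsto\eta_s(ab)$. Averaging over $b_s$ first gives $|\sigma|\le q^{-\sum_s\rho_s}$. We may therefore assume that $\sum_s\rho_s\le\tau$. By Lemma~\ref{lem:rank}, all the $\eta_s$ are supported on one effective divisor $E$ with $\deg E\le\sum_s\rho_s$. Remove from $E$ the points at which all their local components vanish. Let $Y=\Omega\cap\supp E$. Then $|\sigma|\le q^{-|Y|}$.

\emph{The forms $\xi_s$.} Let $s=(\alpha,i)$. Adding an element of $L((r+4)D-\Omega_\alpha-E)$ to $u_s$ preserves its distribution and does not change $\eta_s(\kappa_0u_s)$. So the expectation is zero unless $\xi_s$ is supported on $\Omega_\alpha+E$. Assume that it is, for every noise table. By interpolation,
\[
\xi_s(v)=\xi_s'(v)+\sum_{\omega\in\Omega_\alpha\setminus Y}\xi_{s,\omega}\,v(\omega),
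\]
where $\xi_s'$ is supported on $E+(\Omega_\alpha\cap Y)\le2E$. Let $W\subseteq\Omega\setminus Y$ be the set of points at which some coefficient $\xi_{s,\omega}$ is nonzero.

\emph{The case $W=\emptyset$.} Adding elements $\kappa_1',\dots,\kappa_J'$ of $L(4D-2E)$ to $\kappa_1,\dots,\kappa_J$ preserves their distribution and changes $\Lambda'$ by exactly $\sum_s\eta_s(A_s(\kappa'))$. If $E\ne0$, this linear form is nonzero by Lemma~\ref{lem:mask}, so the expectation is zero. If $E=0$, then all the $\eta_s$ and $\xi_s$ vanish. Since $\Lambda\ne0$, some $\zeta_s$ or $\zeta_s'$ is then nonzero, and $\sigma=0$.

\emph{The case $W\ne\emptyset$.} Given $T$, the jets of $u_s$ along $\Omega_\alpha+E$ are independent, and they are uniform subject to vanishing on $\Omega_\alpha\setminus T$. The terms $\xi_s'(u_s)$ and $\eta_s(\kappa_0u_s)$ involve only the jets at points of $E$. If $\omega\in W\cap T$, then some uniform value $u_s(\omega)$ enters $\Lambda'$ with a nonzero coefficient and is independent of all the other terms. The conditional expectation is then zero. It follows that $|\EE\chi(\Lambda)|\le t^{|W|}$, so we may assume that $|W|\le\tau$.

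Now let $T\cap W=\emptyset$ and $|T|\le h$. The value $\Lambda'$ depends on $\kappa_0$ only through its jets along $2E+W$. Since $\deg(4D-T-2E-W)>2h$, these jets are independent, and they are uniform subject to vanishing on $T\cap Y$. The distribution of the jets of $u_s$ that enter $\Lambda'$ also depends only on $T\cap Y$. The distribution of $\kappa_1,\dots,\kappa_J$ does not depend on $T$. So there is a function $\varphi$ on the subsets of $Y$, with $|\varphi|\le1$, such that
\[
\EE[\chi(\Lambda)\mid T]=\sigma\,\mathbf 1[T\cap W=\emptyset]\,\varphi(T\cap Y)\qquad\text{whenever }|T|\le h .
\]
Define $F_\Lambda(t)$ to be the expectation of the right-hand side over all $T$:
\[
F_\Lambda(t)=\sigma\,t^{|W|}\sum_{T'\subseteq Y}\varphi(T')\,(1-t)^{|T'|}\,t^{|Y|-|T'|}.
\]
For $t\in\mathcal I$ it differs from $\EE\chi(\Lambda)$ by at most $2\PP(|T|>h)\le2e^{-h/6}$. Since $W\ne\emptyset$, we have $F_\Lambda(0)=0$. Finally, for complex $t$ with $|t|\le1$,
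\[
|F_\Lambda(t)|\le q^{-|Y|}\bigl(|1-t|+|t|\bigr)^{|Y|}\le(3/q)^{|Y|}\le1 .\qedhere
\]
\end{proof}

\end{document}
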